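\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{A classification of the backward stable reorthogonalization patterns for the Lanczos bidiagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos bidiagonalization of $A\in\mathbb{R}^{m\times n}$ is often run with each new vector reorthogonalized against a subset of its predecessors. The known backward error bounds for general subsets depend on the loss of orthogonality, so they do not tell which choices are stable. We answer this question for all patterns of subsets fixed in advance, in the model where every recurrence and every enforced orthogonality relation holds up to an arbitrary error of relative size $\eps$. Exactly two families are stable in Greenbaum's sense, with additional zero singular values allowed. One consists of two-sided sliding windows. The other keeps at least one of any two consecutive Lanczos vectors forever and never resumes the use of a vector. Only the second family is free of ghosts, so one-sided reorthogonalization uses the fewest vector updates among ghost-free patterns. We also give necessary and sufficient conditions for classical backward stability and for Paige's augmented stability. In each sense, a stable pattern has relative backward error $O(k^4\eps)$ after $k$ steps when $k^4\eps$ is small, whatever the loss of orthogonality. Any other pattern has worst-case backward error at least $1/12$ after a fixed number of steps, however small $\eps$ is. The general counterexamples pass through a near breakdown. For one-sided local reorthogonalization with a window of length at least of order $\log(1/\eps)$, we give a well-conditioned counterexample that does not. The results are applied to SVD computation and LSQR.
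\end{abstract}

\section{Introduction}\label{sec1}

The bidiagonalization of Golub and Kahan \cite{GK}, in the iterative form used by Paige and Saunders \cite{PS}, underlies many methods for large singular value and least squares problems. For $A\in\mathbb{R}^{m\times n}$ and $b\neq0$ it sets $\beta_1u_1=b$, $\alpha_1v_1=A^Tu_1$ and
\[
\beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i,\qquad
\alpha_{i+1}v_{i+1}=A^Tu_{i+1}-\beta_{i+1}v_i,
\]
where the positive coefficients normalize the vectors. We write $U_k=(u_1,\dots,u_k)$ and $V_k=(v_1,\dots,v_k)$. The matrix $B_k\in\mathbb{R}^{(k+1)\times k}$ is lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. In exact arithmetic $U_{k+1}$ and $V_k$ have orthonormal columns and $AV_k=U_{k+1}B_k$.

Rounding errors destroy this orthogonality. Convergence is delayed, and extra copies of singular values, called ghosts, appear in $B_k$. Since full reorthogonalization is expensive, many cheaper strategies are in use. One may treat only one side \cite{SZ}, use only the last $\ell$ right vectors \cite{FS}, or use only the first $\ell$ right vectors (see \cite{DFG}). One may also monitor the loss of orthogonality and act when it becomes too large \cite{Simon,Larsen}.

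The stability theory for these strategies is mostly conditional. Barlow \cite{Barlow} analyzed one-sided reorthogonalization. Li, Tan and Zhao \cite{LTZ} introduced a general form of the Lanczos bidiagonalization with reorthogonalization (LBRO), in which any subsets of earlier vectors may be used. They proved that $B_k$ is exact for a perturbed starting vector and a matrix $A+E$ with
\[
\|E\|=O\big(\|A\|\sqrt n\,(k\mathbf{u}+k\nu_{k+1}+\mu_{k+1})\big).
\]
Here $\mathbf u$ is the unit roundoff, and $\mu_{k+1},\nu_{k+1}<1/2$ measure the loss of orthogonality of $U_{k+1}$ and $V_{k+1}$. Dau\v{z}ickait\.{e} et al.\ \cite{DFG} removed $\mu_{k+1}$ when only right vectors are reorthogonalized. These bounds say nothing once the orthogonality that they require is lost. For the symmetric Lanczos process with no reorthogonalization, on the other hand, there are unconditional results. Greenbaum \cite{Greenbaum} showed that the computed coefficients are exact for a larger matrix with eigenvalues near those of the original one. Paige \cite{Paige10} proved an augmented stability theorem, and Chen \cite{Chen} iterated Paige's construction to obtain a small perturbation of a direct sum of copies of the matrix.

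This paper determines which strategies of the general form in \cite{LTZ} are stable when the subsets are fixed in advance. List the vectors in the order $u_1,v_1,u_2,v_2,\dots$. A pattern of subsets is \emph{uninterrupted} if the $i$-th vector in the list is used to reorthogonalize exactly the next $d_i\in\{0,1,\dots,\infty\}$ vectors of its own side. It is \emph{admissible} if in addition
\begin{equation}\label{rule}
d_i-d_{i+1}\in\{0,1\}\quad\text{whenever $d_i$ and $d_{i+1}$ are both finite}.
\end{equation}
In the rounding error model of Section \ref{sec2} we prove the following.
\begin{enumerate}
\item[(1)] A pattern has Paige's augmented stability if and only if it is admissible.
\item[(2)] The computed coefficients are always exact for a matrix near $\diag(A,\dots,A,O)$ if and only if the pattern is admissible and either all $d_i$ are finite or no two consecutive $d_i$ are finite. One copy of $A$ suffices exactly in the second case.
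\item[(3)] For $m>n$, they are always exact for a matrix near $A$ if and only if the pattern is uninterrupted and keeps all right vectors forever. For $m\le n$ the same holds with left vectors.
\end{enumerate}
Thus adding reorthogonalization can destroy stability. Reorthogonalizing against the last $\ell$ vectors on both sides is stable in sense (2), and so is doing nothing. Doing it on one side only is unstable in all three senses.

The positive results assume that $k^4\eps$ is small, where $\eps$ is the local error, and assume nothing about $\mu_{k+1}$ or $\nu_{k+1}$. For full, one-sided and no reorthogonalization they are essentially known from the papers above, and we have not optimized the powers of $k$. The negative results are worst-case statements about errors that the model allows, not about the roundings of a particular machine. They do not apply to strategies that choose the subsets by monitoring orthogonality.

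Section \ref{sec2} sets up the model and bounds the reorthogonalization coefficients. Section \ref{sec3} proves the classification, and Section \ref{sec4} applies it to SVD computation and LSQR. Section \ref{sec5} examines common strategies, and Section \ref{sec6} concludes.

We use $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for coordinate vectors. The constants in $O(\cdot)$ are absolute. They do not depend on the pattern or on $m,n$. A block of $\diag(\cdot)$ may be rectangular, and may have no rows or no columns.

\section{The Lanczos bidiagonalization and reorthogonalization patterns}\label{sec2}

From now on all vectors and coefficients are the computed ones. Put
\[
\cA=\begin{pmatrix}O&A\\A^T&O\end{pmatrix},\quad
q_{2i-1}=\begin{pmatrix}u_i\\0\end{pmatrix},\quad
q_{2i}=\begin{pmatrix}0\\v_i\end{pmatrix},\quad
\gamma_{2i}=\alpha_i,\quad \gamma_{2i+1}=\beta_{i+1},
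\]
with $q_0=0$ and $\gamma_1=0$. We call $\cA$ the \emph{symmetric form} of $A$. A sequence of vectors with the block structure of $q_1,q_2,\dots$ is called \emph{alternating}. Let $\omega_{ij}=q_i^Tq_j$, so that $\omega_{ij}=0$ when $i-j$ is odd.

\begin{definition}
A \emph{pattern} is an infinite sequence of sets $\cS_j\subseteq\{i: 1\le i<j,\ j-i\text{ even}\}$. An \emph{$\eps$-run} of length $N$ consists of alternating unit vectors $q_1,\dots,q_N$ and positive numbers $\gamma_2,\dots,\gamma_N$ such that, for some real $c_{ij}$,
\begin{align}
&\cA q_j=\gamma_jq_{j-1}+\gamma_{j+1}q_{j+1}+\sum_{i\in\cS_{j+1}}c_{ij}q_i+f_j,\qquad \|f_j\|\le\eps\|A\|\qquad(j<N),\label{rec}\\
&|\omega_{ij}|\le\eps\qquad(i\in\cS_j,\ j\le N).\label{orth}
\end{align}
\end{definition}

Relation \eqref{rec} and the unit length convention are the model of \cite{LTZ}. Relation \eqref{orth} says that the prescribed reorthogonalizations succeed, which in practice may require repeating the Gram--Schmidt step. Nothing is assumed about the other inner products.

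\begin{definition}
A pattern is \emph{uninterrupted} if there are $d_i\in\{0,1,\dots,\infty\}$ such that, for $j>i$ with $j-i$ even,
\[
i\in\cS_j\iff j\le t_i:=i+2d_i .
\]
The index $i$ and the vector $q_i$ are then \emph{permanent} if $d_i=\infty$ and \emph{transient} otherwise. An uninterrupted pattern is
\begin{itemize}
\item \emph{admissible} if it satisfies \eqref{rule}, that is, if $|t_{i+1}-t_i|=1$ whenever $i$ and $i+1$ are transient;
\item a \emph{window} if it is admissible and every index is transient;
\item a \emph{cover} if no two consecutive indices are transient.
\end{itemize}
\end{definition}

Every cover is admissible. In an admissible pattern the neighbors of a transient index $i$ satisfy
\begin{equation}\label{neighbors}
t_{i\pm1}\ge t_i-1 .
\end{equation}

Let $T=T_N$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\gamma_2,\dots,\gamma_N$. Up to a permutation it is the symmetric form of the computed bidiagonal matrix, which is $B_k$ when $N=2k+1$. Let $J$ consist of the first $N-1$ columns of $I_N$. Let $Q=(q_1,\dots,q_N)$, let $M$ be the strictly upper triangular part of $Q^TQ$, and put
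\[
R=I+M,\qquad S=MR^{-1}=I-R^{-1},\qquad W=QR^{-1}.
\]
A prime denotes the leading principal submatrix of order $N-1$. Thus $RJ=JR'$ and $SJ=JS'$.

\begin{lemma}[\cite{BP,Paige09}]\label{lem:BP}
For any sequence of unit vectors, $W^TW+S^TS=I$. Hence $\|W\|\le1$, $\|S\|\le1$ and $\|R^{-1}\|\le2$.
\end{lemma}
\begin{proof}
We have $Q^TQ+M^TM=I+M+M^T+M^TM=R^TR$.
\end{proof}

The orthonormal columns of $\binom WS$ come from the product of Householder matrices used in \cite{BP,Paige09,LTZ}. We call them the \emph{Householder basis} of the run.

The coefficients $c_{ij}$ of permanent vectors need not be small. The next result shows that those of transient vectors are small for admissible patterns. This is not a local fact. A correction made at one step reappears in later corrections, multiplied by inner products that may be of order one, and a direct induction gives an exponential bound. We avoid this by storing the corrections in a symmetric matrix, updated as in Powell's symmetric secant formula \cite{Powell}, whose Frobenius norm cannot increase when a vector is discarded.

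\begin{prop}\label{prop:transient}
Consider an $\eps$-run of an admissible pattern with $\|A\|=1$, $\|T_{N-1}\|\le2$ and $N^4\eps\le1/20$. Then for $j<N$,
\begin{equation}\label{apriori}
\gamma_{j+1}\le4,\qquad \sum_i|c_{ij}|\le4\sqrt N,
\end{equation}
and the vectors $g_j=\sum_{i\in\cS_{j+1},\ i\text{ transient}}c_{ij}q_i$ satisfy $\|g_j\|=O(N^2\eps)$.
\end{prop}

\begin{proof}
Since the pattern is uninterrupted, $|\omega_{il}|\le\eps$ for distinct $i,l\in\cS_{j+1}\cup\{j+1\}$. The Gram matrix of these vectors has eigenvalues at least $1-N\eps$. Hence \eqref{rec} gives
\[
\gamma_{j+1}^2+\sum_ic_{ij}^2\le\frac{(3+\eps)^2}{1-N\eps}\le16,
\]
which proves \eqref{apriori}.

For $j<N$ let $\Lambda_j=\{i<j:\ j+1\le t_i<\infty\}$. Let $\Pi_j$ be the orthogonal projector onto the orthogonal complement of $\{q_i:i\in\Lambda_j\}$. Then $\Pi_jg_j=0$. If $i\in\Lambda_j$ and $i<s\le j$, then $i\in\Lambda_s$ and $|\omega_{is}|\le\eps$. It follows that, for every vector $y$,
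\begin{equation}\label{frame}
\|(I-\Pi_j)y\|^2\le2\sum_{i\in\Lambda_j}(q_i^Ty)^2,
\qquad\text{and so}\qquad
\|(I-\Pi_j)q_j\|\le\sqrt{2N}\,\eps .
\end{equation}

We first show that, with $\zeta=O(\sqrt N\eps)$,
\begin{equation}\label{sym}
|q_i^Tg_j-q_j^Tg_i|\le\zeta\qquad(i\in\Lambda_j).
\end{equation}
Both terms vanish if $j-i$ is even. If $j-i$ is odd, then $i\in\cS_{j+1}$, and we insert \eqref{rec} on both sides of $q_i^T\cA q_j=q_j^T\cA q_i$. The three-term parts contribute
\[
\gamma_{j+1}\omega_{i,j+1}-\gamma_i\omega_{i-1,j}+\gamma_j\omega_{i,j-1}-\gamma_{i+1}\omega_{i+1,j}.
\]
The last two terms cancel when $j=i+1$. Apart from that case, each term is $O(\eps)$ by \eqref{orth}, because $t_i\ge j+1$ and, by \eqref{neighbors}, $t_{i\pm1}\ge j$. The permanent indices $l$ contribute terms $c_{lj}\omega_{il}$, where $i$ and $l$ are distinct elements of $\cS_{j+1}$, and terms $c_{li}\omega_{lj}$ with $l<j$. All these inner products are at most $\eps$ in modulus. With \eqref{apriori} and the bounds on $f_i,f_j$, this proves \eqref{sym}.

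Now set $K_1=O$ and define
\[
r_j=g_j-K_jq_j,\qquad
\widetilde K_j=K_j+r_jq_j^T+q_jr_j^T,\qquad
K_{j+1}=\widetilde K_j-\Pi_{j+1}\widetilde K_j\Pi_{j+1},
\]
as long as the indices are less than $N$. The projectors are block diagonal. By induction, each $K_j$ is symmetric with zero diagonal blocks, and therefore $r_j^Tq_j=0$. The map $X\mapsto X-\Pi_{j+1}X\Pi_{j+1}$ is an orthogonal projection for the Frobenius inner product. Hence $\|K_{j+1}\|_F\le\|K_j\|_F+\sqrt2\|r_j\|$. With $\rho=\sum_{j<N}\|r_j\|$ we get
\[
\|K_j\|\le\sqrt2\rho,\qquad \|g_j\|\le3\rho .
\]
It remains to bound $\rho$. Since $\Pi_jg_j=0$ and $\Pi_jK_j\Pi_j=O$, inequality \eqref{frame} yields
\begin{equation}\label{outer}
\|\Pi_jr_j\|=\|\Pi_jK_j(I-\Pi_j)q_j\|\le2\sqrt N\,\eps\rho .
\end{equation}

For $i\in\Lambda_j$ put $x_{ij}=q_i^Tr_j$. We have $\Pi_sq_i=0$ for $i<s\le j$. Therefore $K_{i+1}q_i=g_i$ and
\[
K_jq_i=g_i+\sum_{i<s<j}(\omega_{is}r_s+x_{is}q_s).
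\]
Substituting this in $x_{ij}=q_i^Tg_j-q_j^TK_jq_i$ and using \eqref{sym} gives
\[
\Big|\sum_{i<s\le j}x_{is}\omega_{sj}\Big|\le\zeta+\eps\rho .
\]
For fixed $i$, the indices $j$ with $i\in\Lambda_j$ form an interval starting at $i+1$. The matrix of this triangular system is the matrix $R$ of the vectors in that interval. Its inverse has norm at most $2$ by Lemma \ref{lem:BP}. Thus $\sum_jx_{ij}^2\le4N(\zeta+\eps\rho)^2$ for each $i$. By \eqref{frame} and the Cauchy--Schwarz inequality,
\[
\sum_{j<N}\|(I-\Pi_j)r_j\|\le\sqrt8\,N^{3/2}(\zeta+\eps\rho).
\]
Adding \eqref{outer} over $j$, we obtain $\rho\le3N^{3/2}\zeta+5N^{3/2}\eps\rho$. Hence $\rho\le6N^{3/2}\zeta=O(N^2\eps)$.
\end{proof}

\section{Backward stability of the LBRO}\label{sec3}

A matrix $\widetilde A$ \emph{reproduces} a run if its exact Lanczos bidiagonalization, from some starting vector, generates $\gamma_2,\dots,\gamma_N$. Equivalently, its symmetric form satisfies $\widetilde{\cA}\bar YJ=\bar YTJ$ for some $\bar Y$ with alternating orthonormal columns. In that case $T=\bar Y^T\widetilde\cA\bar Y$.

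\begin{definition}
Each of the following backward errors of a run is the infimum of $\|E\|/\|A\|$ over the matrices of the stated form that reproduce it:
\begin{itemize}
\item $\eta_B$ (classical): $A+E$;
\item $\eta_0$ (ghost-free): $\diag(A,O)+E$, with a zero block of any size;
\item $\eta_G$ (Greenbaum): $\diag(A,\dots,A,O)+E$, with any number of copies of $A$;
\item $\eta_P$ (Paige): $\diag(A,Z)+E$ with $\|Z\|\le2\|A\|$, where $\bar Y$ must be the Householder basis.
\end{itemize}
\end{definition}

In the last item, the $i$-th row of $S$ counts as a left coordinate for odd $i$ and as a right coordinate for even $i$. We suppress the permutations that collect the left and right coordinates. Clearly $\eta_G\le\eta_0\le\eta_B$.

\subsection{An exact process for the Householder basis}

We need a standard way to turn a residual into a perturbation; compare \cite[\S5.4]{Chen}.

\begin{lemma}\label{lem:complete}
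Let $\widehat\cA$ be the symmetric form of $\widehat A$. Let $Y$ have alternating columns, and suppose that
\[
Y^TYe_1=e_1,\qquad\|I-Y^TY\|\le\theta\le1/2,\qquad\|\widehat\cA YJ-YTJ\|\le\xi .
\]
Then some $\widehat A+E$ with $\|E\|\le2\xi+2\theta(\|\widehat A\|+\|T\|)$ reproduces the run. Its Lanczos vectors $\bar Y$ satisfy $\bar Ye_1=Ye_1$ and $\|\bar Y-Y\|\le\theta$.
\end{lemma}
\begin{proof}
The matrix $\bar Y=Y(Y^TY)^{-1/2}$ has alternating orthonormal columns and the two stated properties. Put $Y_1=\bar YJ$ and $X=\widehat\cA Y_1-\bar YTJ$. Then $Y_1^TX$ is symmetric, and hence so is
\[
\mathcal E=-XY_1^T-Y_1X^T(I-Y_1Y_1^T).
\]
We have $\mathcal EY_1=-X$ and $\|\mathcal E\|\le2\|X\|$. Corresponding columns of $X$ and $Y_1$ lie on opposite sides, so $\mathcal E$ is the symmetric form of a matrix $E$.
\end{proof}

\begin{theorem}\label{thm:aug}
There is an absolute constant $c_0>0$ with the following property. Consider an $\eps$-run of an admissible pattern with $N^4\eps\le c_0$. Let $Z$ be the submatrix of the computed bidiagonal matrix whose rows and columns belong to the transient vectors among $q_1,\dots,q_{N-2}$. Then
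\[
\diag(A,Z)+E,\qquad\|E\|=O(N^3\eps)\|A\|,
\]
reproduces the run from the starting vector $\binom{u_1}{0}$. Moreover,
\[
\|T_N\|\le(1+O(N^4\eps))\|A\|\le2\|A\|,\qquad\eta_P=O(N^3\eps).
\]
\end{theorem}

\begin{proof}
Scale so that $\|A\|=1$ and take $c_0\le1/20$. We use induction on $N$, starting from $T_1=0$. We may then assume $\|T_{N-1}\|\le2$. Proposition \ref{prop:transient} applies, and $\|T\|\le6$.

Let $C\in\mathbb R^{N\times(N-1)}$ contain the coefficients $c_{ij}$ with $i$ permanent, and zeros elsewhere. Put $H=TJ+C$. Then \eqref{rec} reads
\begin{equation}\label{top}
\cA QJ=QH+F,
\end{equation}
where the columns $\tilde f_j=f_j+g_j$ of $F$ have norm $O(N^2\eps)$.

Consider $\Delta=RH-TRJ$. Its entries are
\[
\Delta_{ij}=\sum_{l\ge i}\omega_{il}H_{lj}-\sum_{l\le j}T_{il}\omega_{lj}.
\]
Both sums equal $\gamma_{j+1}$ for $i=j+1$, and both vanish for the other $i\ge j$. For $i<j$, by \eqref{top}, they equal
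\[
q_i^T(\cA q_j-\tilde f_j)-\sum_{l<i}\omega_{li}C_{lj}
\qquad\text{and}\qquad
q_j^T(\cA q_i-\tilde f_i)-\sum_{l<i}C_{li}\omega_{lj},
\]
respectively. The terms with $\cA$ cancel. Only permanent $l$ contribute to the remaining sums, so these are $O(\sqrt N\eps)$ by \eqref{orth} and \eqref{apriori}. Therefore
\begin{equation}\label{delta}
RH=TRJ+\Delta,\qquad\|\Delta\|=O(N^3\eps).
\end{equation}

Let $D$ consist of the rows of $I_N$ with transient index at most $N-2$. Then $\cZ=DTD^T$ is the symmetric form of $Z$, and $DC=O$. The last two rows of $M$ vanish, and the entries in its permanent rows are at most $\eps$ in modulus. Hence
\begin{equation}\label{mask}
\|(I-D^TD)M\|\le N\eps,\qquad\|(I-D^TD)S\|\le2N\eps .
\end{equation}
Equation \eqref{delta} can be written as $MH=TMJ-C+\Delta$. Multiplication by $D$ removes $C$, and \eqref{mask} gives
\begin{equation}\label{bottom}
\cZ DMJ=DMH+O(N^3\eps).
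\end{equation}

Put $\widehat\cA=\diag(\cA,\cZ)$ and $Y=\binom{W}{DS}$. Then $YR=\binom{Q}{DM}$ and $\|Y\|\le1$. By \eqref{top}, \eqref{bottom} and \eqref{delta},
\[
\widehat\cA\,YRJ=YRH+O(N^3\eps)=YTRJ+O(N^3\eps).
\]
Since $RJ=JR'$ and $\|R'^{-1}\|\le2$, it follows that
\begin{equation}\label{residual}
\widehat\cA\,YJ=YTJ+O(N^3\eps).
\end{equation}
By Lemma \ref{lem:BP} and \eqref{mask}, the matrix $I-Y^TY=S^T(I-D^TD)S$ has norm at most $4N^2\eps^2$. It annihilates $e_1$, because $Se_1=0$. Lemma \ref{lem:complete} now gives $E$, with Lanczos vectors satisfying
\begin{equation}\label{Ybar}
\|\bar Y-Y\|\le4N^2\eps^2 .
\end{equation}

Since $\cZ$ is a principal submatrix of $T_{N-1}$, we get $\|T_N\|\le\max\{1,\|T_{N-1}\|\}+O(N^3\eps)$. Summing over the initial segments of the run gives $\|T_N\|\le1+O(N^4\eps)$. This is at most $2$ if $c_0$ is small enough, which closes the induction.

Finally, by \eqref{mask}, relation \eqref{residual} remains true with $\binom WS$ in place of $Y$ and $D^T\cZ D$ in place of $\cZ$. Lemma \ref{lem:complete} with $\theta=0$ then bounds $\eta_P$.
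\end{proof}

\begin{remark}
With no reorthogonalization, Theorem \ref{thm:aug} is a bidiagonal form of Paige's theorem \cite{Paige10}. In general, each permanent vector deletes one row or column of the augmenting block. The use of transient vectors has no effect on the form of that block.
\end{remark}

\subsection{Backward error bounds for covers and windows}

\begin{theorem}\label{thm:suff}
Every $\eps$-run with $N^4\eps\le c_0$ has the following properties.
\begin{enumerate}
\item[(1)] If the pattern is a cover, then $\eta_0=O(N^3\eps)$.
\item[(2)] If the pattern is a window, then $\eta_G=O(N^4\eps)$, and no zero block is needed.
\item[(3)] Let the pattern be uninterrupted. If $m>n$ and all $v_i$ are permanent, or if $m\le n$ and all $u_i$ are permanent, then $\eta_B=O(N^3\eps)$.
\end{enumerate}
In each case the starting vector can be taken to be $u_1$, padded with zeros.
\end{theorem}

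\begin{proof}
Let $\|A\|=1$.

(1) The matrix $T$ links only consecutive indices, so $Z=O$ in Theorem \ref{thm:aug}.

(2) Here $C=O$, and \eqref{delta} reads $RTJ=TRJ+\Delta$. Multiplying by $R^{-1}$ on the left and by $R'^{-1}$ on the right shows that $X_2=TSJ-STJ$ is $O(N^3\eps)$. By \eqref{residual}, so is $X_1=\cA WJ-WTJ$.

We now use Chen's stacking construction \cite[\S5]{Chen}. Let $\widetilde Y$ have the block rows $WS^p$, $0\le p<N$. Its columns are alternating. They are orthonormal because $W^TW=I-S^TS$ and $S^N=O$. The first column is $q_1$ padded with zeros. From $SJ=JS'$ we obtain, by induction on $p$,
\[
\cA WS^pJ-WS^pTJ=X_1S'^{\,p}+\sum_{r=0}^{p-1}WS^{p-1-r}X_2S'^{\,r}.
\]
For fixed $r$, the matrices $WS^{p-1-r}$ are distinct block rows of $\widetilde Y$, so they stack to a matrix of norm at most one. Hence
\[
\|\diag(\cA,\dots,\cA)\widetilde YJ-\widetilde YTJ\|\le\sqrt N\|X_1\|+N\|X_2\|=O(N^4\eps).
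\]
Apply Lemma \ref{lem:complete} with $\theta=0$.

(3) We remove the zero block by a polar decomposition, in the spirit of \cite{BP}. Suppose that $G_1$ has at least as many rows as columns, and that $G_2$ has the same number of columns. Write $G_1=P(G_1^TG_1)^{1/2}$ with $P^TP=I$, and put $G=P(G_1^TG_1+G_2^TG_2)^{1/2}$. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ \cite[Theorem X.1.1]{Bhatia}. Therefore
\begin{equation}\label{fold}
G^TG=G_1^TG_1+G_2^TG_2,\qquad\|G-G_1\|\le\|G_2\| .
\end{equation}

Let $m>n$ and let all $v_i$ be permanent. The pattern is a cover and $Z$ has no columns. Thus a matrix $\widetilde A=\binom{A+E_1}{E_2}$ with $\|E_1\|,\|E_2\|=O(N^3\eps)$ reproduces the run from $\tilde u_1=\binom{u_1}0$. Let $(u_1,U_\perp)$ be orthogonal. Apply \eqref{fold} to $G_1=U_\perp^T(A+E_1)$, which has $m-1\ge n$ rows, and to $G_2=E_2$. The matrix
\[
A_1=u_1u_1^T(A+E_1)+U_\perp G
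\]
is within $\|E_1\|+\|E_2\|$ of $A$. The matrices $(u_1,A_1)$ and $(\tilde u_1,\widetilde A)$ have the same Gram matrix, so they differ by an isometry between their column spaces. Their bidiagonalizations therefore have the same coefficients.

If $m\le n$ and all $u_i$ are permanent, then $\widetilde A=(A+E_1,\,E_2)$. Applying \eqref{fold} to the transposed blocks gives $A_1\in\mathbb R^{m\times n}$ within $\|E_1\|+\|E_2\|$ of $A$, with $A_1A_1^T=\widetilde A\widetilde A^T$. Now the row spaces are related by an isometry, and the coefficients generated from $u_1$ again agree.
\end{proof}

\subsection{Classification of the stable patterns}

We now show that each sufficient condition above is necessary.

\begin{theorem}\label{thm:main}
Fix a pattern and one row of the following table.
\begin{center}
\begin{tabular}{lll}
\toprule
Backward error & Condition on the pattern & Bound\\
\midrule
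$\eta_P$ & admissible & $O(N^3\eps)$\\
$\eta_G$ & a window or a cover & $O(N^4\eps)$\\
$\eta_0$ & a cover & $O(N^3\eps)$\\
$\eta_B$, for $m>n$ & uninterrupted, all $v_i$ permanent & $O(N^3\eps)$\\
$\eta_B$, for $m\le n$ & uninterrupted, all $u_i$ permanent & $O(N^3\eps)$\\
\bottomrule
\end{tabular}
\end{center}
\begin{enumerate}
\item[(1)] If the condition holds, then every $\eps$-run with $N^4\eps\le c_0$ satisfies the bound.
\item[(2)] If it fails, then there is an $N$ such that, for every sufficiently small $\eps>0$, some matrix has an $\eps$-run of length $N$ with backward error at least $1/12$.
\item[(3)] For every $L>0$, statement (2) remains true for runs in which $\gamma_2,\dots,\gamma_N\ge L\eps\|A\|$, with $1/12$ replaced by a positive constant depending only on $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorems \ref{thm:aug} and \ref{thm:suff}.

For the lower bounds, suppose that $\diag(A,\dots,A,O)+E$ reproduces a run. Let $\Sigma$ be the spectrum of $\cA$ together with $0$. If $z$ is a unit vector with last entry zero and $\theta$ is real, then $\|(\widetilde\cA-\theta I)\bar Yz\|=\|(T-\theta I)z\|$. Also $T=\bar Y^T\widetilde\cA\bar Y$. Therefore
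\begin{equation}\label{cert}
\|E\|\ge\operatorname{dist}(\theta,\Sigma)-\|(T-\theta I)z\|,\qquad\|E\|\ge\|T\|-\|A\| .
\end{equation}

\emph{A family of runs with a single error.}
Fix $0<\tau\le1/\sqrt2$ and put $\sigma=\sqrt{1-\tau^2}$. In each case below we choose indices $h<s$ of equal parity with $h\notin\cS_s$, and set $N=s+3$. Let $\hat q_{2i-1}=\binom{e_i}0$ and $\hat q_{2i}=\binom0{e_i}$. Take $A$ lower bidiagonal, so that
\[
\cA\hat q_j=a_j\hat q_{j-1}+a_{j+1}\hat q_{j+1}.
\]
We regard $a_j$ as the weight of the edge $\{j-1,j\}$ of a path with $m+n\ge N$ vertices. An even number of vertices gives $m=n$, and an odd number gives $m=n+1$. Some edges, called \emph{heavy}, have weight $1$. The edge $\{s-1,s\}$ has weight $\eps\sigma/\tau$. All other edges have weight $\eps^{1/4}$. In every case $1\le\|A\|\le2$ for small $\eps$.

Start from $q_1=\hat q_1$. Perform all operations exactly, with reorthogonalization by orthogonal projection, except for the one error $f_{s-1}=-\eps\hat q_h$. Then
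\[
q_j=\hat q_j\quad(j<s),\qquad\gamma_s=\eps/\tau,\qquad q_s=\sigma\hat q_s+\tau\hat q_h .
\]
Relation \eqref{orth} holds at step $s$ because $h\notin\cS_s$.

Each $q_j$ lies in the span of $\hat q_1,\dots,\hat q_j$, so
$\gamma_{j+1}\hat q_{j+1}^Tq_{j+1}=a_{j+1}\hat q_j^Tq_j$.
Hence $\gamma_{s+1}\cdots\gamma_{s+r}\ge\sigma\eps^{3/4}$ for $1\le r\le3$. These coefficients are also bounded above, since $\gamma_{j+1}\le\|A\|+\gamma_j$ for $j\ge s$. We therefore have an $\eps$-run whose smallest coefficient, for small $\eps$, is $\eps/\tau$.

It suffices to show that the backward error has a positive lower limit as $\eps\to0$, depending only on $\tau$ and exceeding $1/12$ when $\tau=1/\sqrt2$. Part (3) then follows by taking $\tau\le1/(2L)$. All limits below are for $\eps\to0$. In Cases 2--5 the pattern is uninterrupted. The vectors indexed by each $\cS_j$ are then exactly orthonormal, so the projections can be passed to the limit.

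\emph{Case 1: the pattern is not uninterrupted.}
Choose $h<s$ with $h\notin\cS_s$ and $h\in\cS_{s+2}$. Let $\{s,s+1\}$ be the only heavy edge. Then $\Sigma\to\{0,\pm1\}$, $\gamma_{s+1}\to\sigma$ and $q_{s+1}\to\hat q_{s+1}$. Next,
\[
\cA q_{s+1}-\gamma_{s+1}q_s\to\tau^2\hat q_s-\sigma\tau\hat q_h .
\]
The number $\gamma_{s+2}$ is the distance from the left side to a subspace containing $\hat q_h$. Thus $\limsup\gamma_{s+2}\le\tau^2$. With $z=(e_s+e_{s+1})/\sqrt2$ and $\theta=1/2$, inequality \eqref{cert} gives
\[
\liminf\eta_G\ge\tfrac12-\big((\sigma-\tfrac12)^2+\tfrac12\tau^4\big)^{1/2}.
\]
This is positive because $\tau^2<2\sigma/(1+\sigma)$. It exceeds $0.09$ for $\tau=1/\sqrt2$.

For $\eta_P$, the upper block of the exact recurrence shows that $\|E\|\ge\|\cA WJ-WTJ\|$, whatever $Z$ is. The columns of $W$ satisfy $w_j=q_j-\sum_{i<j}\omega_{ij}w_i$. Hence $w_s=\sigma\hat q_s$ and $w_{s+1}\to\hat q_{s+1}$. Since $\hat q_h^Tq_{s+2}=0$, we also have $\hat q_s^Tw_{s+2}=\tau^2\hat q_s^Tq_{s+2}$. It follows that
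\[
\liminf\eta_P\ge\liminf\ \hat q_s^T(\cA w_{s+1}-\gamma_{s+1}w_s-\gamma_{s+2}w_{s+2})\ge1-\sigma^2-\tau^4=\sigma^2\tau^2 .
\]

\emph{Case 2: the pattern is uninterrupted but not admissible.}
There are adjacent transient indices $h,l$ with $t_h\le t_l-3$. Put $s=t_l-1$, so that $s>\max\{h,l\}$. The index $h$ is not used from step $s$ on, and $l$ is used for the last time at step $s+1$. Let the heavy edges be $\{h,l\}$ and $\{s,s+1\}$. Then $\|A\|\to1$.

We have $\cA q_s\to\sigma\hat q_{s+1}+\tau\hat q_l$, and the second term is removed by reorthogonalization. Continuing the recurrence gives
\begin{equation}\label{limits2}
\begin{aligned}
\gamma_{s+1}&\to\sigma,& q_{s+1}&\to\hat q_{s+1},\\
\gamma_{s+2}&\to\tau,& q_{s+2}&\to\tau\hat q_s-\sigma\hat q_h,\\
\gamma_{s+3}&\to\sigma,& q_{s+3}&\to-\hat q_l .
\end{aligned}
\end{equation}
The last two projections have no effect in the limit. Indeed, the limit of $q_{s+2}$ is orthogonal to the limits of all earlier vectors except $q_h$, and the limit of $q_{s+3}$ is orthogonal to all except $q_l$. The trailing block of $T$ of order four gives
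\[
\liminf\|T\|\ge\lambda:=\tfrac12\big(\tau+\sqrt{\tau^2+4\sigma^2}\big).
\]
The number $\lambda$ is the positive root of $x^2-\tau x-\sigma^2$, which is negative at $x=1$. By \eqref{cert}, $\liminf\eta_G\ge\lambda-1>0$. This exceeds $0.14$ for $\tau=1/\sqrt2$.

The columns $y_j$ of the Householder basis satisfy $y_j=\binom{q_j}{Me_j}-\sum_{i<j}\omega_{ij}y_i$. Hence
\[
y_s=\binom{\sigma\hat q_s}{\tau e_h},\qquad
y_{s+1}\to\binom{\hat q_{s+1}}0,\qquad
y_{s+2}\to\binom{\tau\hat q_s}{-\sigma e_h}.
\]
The unit vector $y=\sigma y_s+\tau y_{s+2}$ tends to $\binom{\hat q_s}0$. Thus $\diag(\cA,\cZ)y=y_{s+1}+o(1)$, uniformly for $\|Z\|\le2\|A\|$. The exact recurrence requires the image $y_{s+1}+\sigma\tau y_{s+3}+o(1)$. Therefore $\liminf\eta_P\ge\sigma\tau$.

\emph{Case 3: the pattern is admissible, but neither a window nor a cover.}
Some maximal interval of transient indices has at least two elements and is adjacent to a permanent index. So there are three consecutive indices $p,l,h$, in increasing or decreasing order, with $p$ permanent and $l,h$ transient. Choose $s>\max\{p,t_l,t_h\}$ with the parity of $h$. Let the heavy edges be $\{p,l\}$ and $\{l,h\}$. Then $\Sigma\to\{0,\pm\sqrt2\}$.

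The component along $\hat q_p$ is removed at step $s+2$, and we find
\begin{equation}\label{limits3}
\gamma_{s+1}\to\tau,\quad q_{s+1}\to\hat q_l,\quad
\gamma_{s+2}\to\sigma,\quad q_{s+2}\to\sigma\hat q_h-\tau\hat q_s,\quad
\gamma_{s+3}\to0 .
\end{equation}
For $z=(\tau e_s+e_{s+1}+\sigma e_{s+2})/\sqrt2$ we have $(T-I)z\to0$. By \eqref{cert}, $\liminf\eta_G\ge1-1/\sqrt2$.

\emph{Case 4: the pattern is a window.}
Take $h=1$, $l=2$ and an odd $s>\max\{t_1,t_2\}$. Let $\{1,2\}$ be the only heavy edge. The limits \eqref{limits3} hold again. Hence $T$ tends to a matrix with the double eigenvalue $1$, while $\|A\|\to1$ and the second singular value of $A$ tends to $0$. The interlacing theorem gives $\liminf\eta_0\ge1$.

\emph{Case 5: the pattern is a cover with a transient index $h$.}
Choose $s>t_h$ with the parity of $h$, and use a path with $s+3$ vertices. Let the heavy edges be $\{2i-1,2i\}$ for $2i<s$, together with $\{s,s+1\}$ and $\{s+2,s+3\}$. If $q_h$ is a right vector, then $m=n+1$. If it is a left vector, then $m=n$. In both situations $\|\cA x\|\to1$ uniformly over the unit vectors $x$ on the side of $q_h$.

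The index $l$ joined to $h$ by a heavy edge is permanent. The first two lines of \eqref{limits2} hold, but $\hat q_l$ is now also removed at step $s+3$, so $\gamma_{s+3}\to0$. Thus $Tz\to0$ for $z=\tau e_s-\sigma e_{s+2}$. If $A+E$ reproduces the run, then $\bar Yz$ is a unit vector on the side of $q_h$, and $\|E\|\ge\|\cA\bar Yz\|-\|Tz\|$. Hence $\liminf\eta_B\ge1$.

Cases 1--4 work for both $m=n$ and $m=n+1$. Cases 1 and 2 settle the first row of the table. Since $\eta_G\le\eta_0\le\eta_B$, Cases 1--3 settle the second row, Cases 1--4 the third, and Cases 1--5 the last two.
\end{proof}

\begin{remark}
Part (1) also applies to sets chosen adaptively, provided that the sets actually used begin a pattern of the stated class. Parts (2) and (3) need the pattern to be fixed. They do not conflict with the stability of semiorthogonal strategies \cite{Simon,Larsen}, which are designed to react to the loss of orthogonality at step $s$.
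\end{remark}

\section{Applications to SVD computation and LSQR}\label{sec4}

Let $N=2k+2$ and $N^4\eps\le c_0$. For a cover, Theorem \ref{thm:suff} and interlacing give $\sigma_i(B_k)\le\sigma_i(A)+O(k^3\eps)\|A\|$ for all $i$. Here $\sigma_i$ is the $i$-th largest singular value, taken to be zero beyond the dimensions of the matrix. This rules out ghosts away from zero. The classification shows what this protection must cost.

\begin{cor}
A pattern for which $\eta_0\to0$ as $\eps\to0$, uniformly over the runs of each fixed length, keeps at least $k$ of the first $2k$ vectors forever. It performs at least $k(k+1)/2$ vector updates in computing $U_{k+1}$ and $V_{k+1}$. One-sided reorthogonalization attains both bounds. Among patterns with $\sup_j|\cS_j|<\infty$, the same property holds for $\eta_G$ exactly for the windows.
\end{cor}
\begin{proof}
By Theorem \ref{thm:main} the pattern is a cover, so $u_i$ or $v_i$ is permanent for each $i$. For $i\le k$, that vector is used $k+1-i$ times. For the last statement, the sets $\cS_j$ have unbounded size for a cover, and size at most $d_1$ for a window.
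\end{proof}

Least squares problems are more forgiving. Spurious singular values do not harm the worst-case convergence rate as long as they stay between the extreme singular values of $A$. Theorem \ref{thm:aug} locates them. As in \cite{LTZ}, we consider only the errors of the bidiagonalization, and define the LSQR iterate by
\[
x_k=V_ky_k,\qquad y_k=\arg\min_y\|B_ky-\beta_1e_1\|,\qquad\text{where }\|\beta_1u_1-b\|\le\eps\|b\| .
\]

\begin{theorem}\label{thm:lsqr}
Let $A$ have full column rank and condition number $\kappa$. Let $x$ minimize $\|Ax-b\|$, and put $r=b-Ax$. Consider an admissible pattern in which the neighbors of every permanent left vector are permanent. There is an absolute constant $c_1>0$ such that every $\eps$-run of length $2k+1$ with $k^4\kappa\eps\le c_1$ satisfies
\[
\|x_k-x\|\le2\sqrt k\,\tilde\kappa\Big(\frac{\tilde\kappa-1}{\tilde\kappa+1}\Big)^k\|x\|
+O(k^{7/2}\eps)\Big(\kappa\|x\|+\kappa^2\frac{\|r\|}{\|A\|}\Big),
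\]
where $\tilde\kappa=\kappa(1+O(k^4\kappa\eps))\le2\kappa$.
\end{theorem}

\begin{proof}
Let $\|A\|=1$, and let $\widetilde A=\diag(A,Z)+E$ be given by Theorem \ref{thm:aug} with $N=2k+1$. The matrix $Z$ is obtained from $B_{k-1}$ by deleting the permanent columns and then the permanent rows. By the hypothesis, those rows are zero once the columns have been deleted. Hence $\|Zy\|\ge\sigma_{\min}(B_{k-1})\|y\|$ for all $y$. Since $\widetilde A\bar V_k=\bar U_{k+1}B_k$ with orthonormal $\bar U_{k+1}$ and $\bar V_k$,
\[
\sigma_{\min}(B_k)\ge\sigma_{\min}(\widetilde A)\ge\min\{\kappa^{-1},\sigma_{\min}(B_{k-1})\}-O(k^3\eps).
\]
For $k=1$ the matrix $Z$ has no columns, and the term with $B_0$ is omitted. By induction and the bound on $\|T_N\|$, both $\widetilde A$ and $\diag(A,Z)$ have full column rank, with singular values in $[\kappa^{-1}-O(k^4\eps),\,1+O(k^4\eps)]$. Their condition numbers are thus at most $\tilde\kappa$.

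Let $\tilde x$ solve the least squares problem with matrix $\widetilde A$ and right-hand side $\binom{\beta_1u_1}0$. The problem with matrix $\diag(A,Z)$ and right-hand side $\binom b0$ has solution $\binom x0$ and residual norm $\|r\|$. Wedin's theorem \cite[Theorem 20.1]{Higham} states that, in a full rank problem with condition number $\kappa$, normwise relative perturbations of size $\theta<1/\kappa$ change the solution by at most
$\frac{\kappa\theta}{1-\kappa\theta}\big(2\|x\|+(\kappa+1)\|r\|/\|A\|\big)$.
Applied to the augmented problem, it gives
\[
\phi:=\Big\|\tilde x-\binom x0\Big\|=O(k^3\eps)\big(\kappa\|x\|+\kappa^2\|r\|\big).
\]
The vector $\tilde x_k=\bar V_ky_k$ is the exact conjugate gradient iterate for the normal equations of $\widetilde A$. The Chebyshev bound and the monotonicity of the error norm \cite{HS} give
\[
\|\tilde x_k-\tilde x\|\le\min\{1,\psi\}\|\tilde x\|,\qquad\psi=2\tilde\kappa\Big(\frac{\tilde\kappa-1}{\tilde\kappa+1}\Big)^k .
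\]
Consequently $\|\tilde x_k-\binom x0\|\le\psi\|x\|+2\phi$ and $\|y_k\|=\|\tilde x_k\|\le2(\|x\|+\phi)$.

It remains to return to the computed basis. Since $Q=W+QS$, relations \eqref{mask} and \eqref{Ybar} give $Q=(I,\ QD^T)\bar Y+O(N^{3/2}\eps)$. On the right coordinates this reads $V_k=\Gamma\bar V_k+O(k^{3/2}\eps)$, where $\Gamma$ consists of $I_n$ followed by at most $k-1$ unit columns. Thus $\|\Gamma\|\le\sqrt k$ and $\Gamma\binom x0=x$. We conclude that
\[
\|x_k-x\|\le\sqrt k\,(\psi\|x\|+2\phi)+O(k^{3/2}\eps)(\|x\|+\phi).\qedhere
\]
\end{proof}

The theorem covers all windows. It also covers reorthogonalization against any prescribed set of permanently stored right vectors, such as the first $\ell$ studied in \cite{DFG}, without the assumption $\nu_{k+1}<1/2$ made there.

\section{Examples}\label{sec5}

Table \ref{tab} places some common strategies in the classification.

\begin{table}[ht]
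\centering
\caption{Common fixed patterns, with $\ell\ge1$ and $r\ge2$.}\label{tab}
\begin{tabular}{lll}
\toprule
Vectors used in reorthogonalization & Class & Stable for\\
\midrule
all, on both sides & cover & $\eta_P,\eta_G,\eta_0,\eta_B$\\
all right vectors & cover & $\eta_P,\eta_G,\eta_0$; $\eta_B$ if $m>n$\\
all right vectors and the last $\ell$ left vectors & cover & $\eta_P,\eta_G,\eta_0$; $\eta_B$ if $m>n$\\
all left vectors & cover & $\eta_P,\eta_G,\eta_0$; $\eta_B$ if $m\le n$\\
none, or the last $\ell$ on both sides & window & $\eta_P,\eta_G$\\
the first $\ell$, on one or both sides & admissible only & $\eta_P$\\
the last $\ell$, on one side & not admissible & none\\
all, but only at every $r$-th step & not uninterrupted & none\\
\bottomrule
\end{tabular}
\end{table}

The counterexamples of Theorem \ref{thm:main} use a small coefficient to amplify the error at once. For the one-sided local strategy of \cite{FS}, the amplification can be spread over the window, and no near breakdown is needed.

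\begin{prop}\label{prop:local}
Let each right vector be reorthogonalized against the last $\ell\ge2$ right vectors, and let no left vector be reorthogonalized. Let $\eps\ge2\cdot16^{-\ell}$. Then there are a matrix with condition number at most $17/15$ and an $\eps$-run of length $2\ell+4$ in which all $\alpha_i$ and $\beta_{i+1}$ are at least $1/16$, but $\|T\|\ge1.05\|A\|$.
\end{prop}

\begin{proof}
Put $\delta=1/16$ and $n=\ell+2$. Define $A\in\mathbb R^{(n+1)\times n}$ by $Ae_j=e_j+\delta e_{j+1}$. Its singular values lie in $[1-\delta,1+\delta]$, and $\|A\|\ge1$. For $\tau_1>0$ define
\[
\beta_{j+1}=(\delta^2+\tau_j^2)^{1/2},\qquad\tau_{j+1}=\tau_j/\beta_{j+1},\qquad s_{j+1}=\delta/\beta_{j+1}.
\]
Then $\tau_{j+1}^{-2}=1+\delta^2\tau_j^{-2}$. Choose $\tau_1^{-2}=\frac{256}{255}+\frac{254}{255}\delta^{-2\ell}$. The $\tau_j$ then increase, $\tau_{\ell+1}=1/\sqrt2$, and $\tau_1\le1.002\,\delta^\ell\le\eps$.

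Start with $u_1=e_1$, so that $\alpha_1=1$ and $v_1=e_1$. Commit the single error $\beta_2u_2=\delta e_2+\tau_1e_1$. We claim that
\[
u_j=s_je_j+\tau_jp_j\qquad(2\le j\le\ell+2),
\]
where $p_j$ is a unit vector in the span of $e_1,\dots,e_{j-1}$. This holds for $j=2$ with $p_2=e_1$. For $j\le\ell+1$, the vector $v_j$ is reorthogonalized against all its predecessors. By induction this gives $v_j=e_j$ and $\alpha_j=s_j\ge1/\sqrt2$. Then
\[
Av_j-\alpha_ju_j=\delta e_{j+1}+\tau_jp_{j+1},\qquad p_{j+1}=\tau_je_j-s_jp_j,
\]
which proves the claim.

The vector $v_{\ell+2}$ is no longer reorthogonalized against $v_1$. Therefore $\alpha_{\ell+2}\ge|(e_1+\delta e_2)^Tu_{\ell+2}|$. The first two entries of $p_{\ell+2}$ are $\pm s_3\cdots s_{\ell+1}(-s_2,\tau_2)$. Using $\delta\tau_2=s_2\tau_1$ and $s_{j+1}=\delta\tau_{j+1}/\tau_j$, we get
\[
\alpha_{\ell+2}\ge\tau_{\ell+2}(1-\tau_1)\,s_2\cdots s_{\ell+1}
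=\tau_{\ell+2}(1-\tau_1)\frac{\delta^\ell\tau_{\ell+1}}{\tau_1}
\ge0.996\cdot0.996\cdot0.705>0.69 .
\]
Also $\alpha_{\ell+1},\beta_{\ell+2}\ge1/\sqrt2>0.69$. The trailing block of $T$ of order four gives
\[
\|T\|\ge0.69\cdot\frac{1+\sqrt5}2>1.05\cdot\frac{17}{16}\ge1.05\|A\|.\qedhere
\]
\end{proof}

For $\ell\ge14$ the error in this example is below the unit roundoff of double precision. The proposition concerns the computed singular values. It does not assert that LSQR or LSMR with this strategy fails to converge.

The failure of the first-$\ell$ strategy has a familiar source. Let $p$ be its largest permanent index. Let $\cA$ be any path matrix with positive weights, and let $\cA_1$ be its trailing block on the indices greater than $p$. Take any run without reorthogonalization for $\cA_1$, started at $\hat q_{p+1}$, and place $\hat q_1,\dots,\hat q_p$ in front of it. The result is a run of the first-$\ell$ strategy for $\cA$ with the same local errors, because the coupling to $\hat q_p$ is removed at each step. If two Ritz values of the run for $\cA_1$ lie within $\zeta$ of a number $\lambda$, then some unit combination of their eigenvectors has first entry zero. Padded with zeros, it shows that $T$ has an eigenvalue within $\zeta$ of $\lambda$. Ordinary ghosts of $\cA_1$ therefore appear in $T$, although they need not be close to any eigenvalue of $\cA$.

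\section{Conclusion}\label{sec6}

For patterns fixed in advance and the error model \eqref{rec}--\eqref{orth}, backward stability of the LBRO is decided by how long each vector is used. The rule \eqref{rule} for uninterrupted patterns is equivalent to Paige's augmented stability. Windows and covers are the only patterns that are stable in Greenbaum's sense, and covers are the only ghost-free ones. Classical backward stability requires keeping all right vectors when $m>n$ and all left vectors when $m\le n$. We have not determined the best powers of $k$, nor which further patterns become stable when all coefficients are bounded below by a fixed multiple of $\|A\|$.

\end{document}
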